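# Hopf maps and the limits of strong identifiability in overfitted mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a finite mixture is fitted with $N$ more components than it has. Under Nguyen's strong identifiability condition, the variational distance to the true density has been claimed to dominate the squared Wasserstein distance to the true mixing measure, for every $N$. We find the exact range of this bound for two strongly identifiable families: $m$-variate Student $t$ kernels with known degrees of freedom and unknown location and scatter, and Bingham kernels on $S^m$. On a compact parameter set with the true atoms in its interior, the bound holds if and only if $N\le q(m)$. Here $q(m)$ is the least dimension of a sphere that receives a nonconstant homogeneous quadratic map from $S^m$. At $N=q(m)+1$ the sharp exponent is three, and the maximum likelihood estimator with weights bounded below slows from $n^{-1/4}$ to $n^{-1/6}$. As $N$ grows, the rate exponents of this estimator and of the posterior under a standard Dirichlet prior tend to zero. We also construct smooth, strongly identifiable families for which a four-component posterior contracts more slowly than any prescribed sequence.

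## 1. Introduction

Rates for a latent mixing measure $G=\sum_j p_j\delta_{\theta_j}$ are usually deduced from rates for the density $p_G=\sum_jp_jf(\cdot|\theta_j)$. Let the true measure $G_0$ have $k_0$ atoms in $\Theta\subset\mathbb R^d$, and let the model allow $k=k_0+N$. The basic tool is the inequality
$$V(p_G,p_{G_0})\ge c\,W_2^2(G,G_0)\qquad\text{for all } G \text{ with at most } k \text{ atoms},\tag{1}$$
which turns a density rate $n^{-1/2}$ into the rate $n^{-1/4}$ for $G$.

Extending work of Chen [3] on scalar parameters, Nguyen [13, Theorem 1 and Proposition 1(b)] stated (1) in every dimension under a condition called strong identifiability. Both authors also allowed the second measure to vary near $G_0$. Heinrich and Kahn [7] showed that this uniform version is false. The version with $G_0$ fixed is untouched by their argument and remains central to the theory; see the survey [14]. It holds when all derivatives of $f$ up to order two are linearly independent [9], and related results appear in [5, 16]. Ho and Nguyen [8] assert it for all $N$ for multivariate $t$ mixtures, a standard model for robust clustering [15]. They contrast these with location–scale normal mixtures, where it fails at $N=1$.

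Strong identifiability does not in fact imply (1). Write the Cauchy density with location $\operatorname{Re}\theta$ and scale $\operatorname{Im}\theta$ as $\pi^{-1}\operatorname{Im}(x-\theta)^{-1}$, as in [12]. This family is strongly identifiable. But with $\zeta=e^{2\pi\mathrm i/3}$,
$$\frac13\sum_{j=0}^2\frac1{x-\theta-\delta\zeta^j}=\frac{(x-\theta)^2}{(x-\theta)^3-\delta^3}.$$
So three atoms at distance $\delta$ from $\theta$ imitate one atom with error $O(\delta^3)$. The reason is that the kernel is harmonic in $\theta$. Le, Bariletto, Rinaldo and Ho [11] recently used differential identities in the parameter to prove nonidentifiability of *infinite* mixtures, including location–scale $t$ mixtures. For finite mixtures the question is how many atoms a cancellation requires.

Our main result answers this question for $t$ and Bingham mixtures in every data dimension $m$. For compact $\Theta$ and interior true atoms, (1) holds exactly when $N\le q(m)$, where $q$ is a function known from the topology of maps between spheres [19]:

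| $m$ | 1 | 2–3 | 4–7 | 8–15 | 16–24 | 25–31 | 32–41 |
|---|---|---|---|---|---|---|---|
| $q(m)$ | 1 | 2 | 4 | 8 | 16 | 24 | 32 |

A smallest counterexample is obtained by pulling back a regular simplex through a Hopf map. For $m=3,7,15$ these maps are the complex, quaternionic and octonionic Hopf fibrations. We also prove that at $N=q(m)+1$ the correct inequality is $V\ge cW_3^3$.

Section 2 gives a necessary and sufficient rank condition for (1), under an independence assumption, and evaluates it for the two families. Section 3 turns to rates at the fixed truth $G_0$. The maximum likelihood estimator with weights bounded below loses the rate $n^{-1/4}$ exactly when $N$ exceeds $q(m)$. The posterior under a Dirichlet prior loses it for large $N$. Section 4 shows that strong identifiability and smoothness alone guarantee no posterior rate at all. The remaining proofs are in Section 5.

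The posterior theorem for finite mixtures in [13, Theorem 5] is not contradicted, because its assumptions (A3) and (A4) force $k=k_0$. Our results show that the separation of atoms in (A4) cannot be dropped.

**Notation.** $V$, $h$ and $W_r$ are the variational, Hellinger and order-$r$ Wasserstein distances. $\mathcal G_k(\Theta)$ is the set of probability measures on $\Theta$ with at most $k$ atoms. The densities $f(\cdot|\theta)$, with respect to a measure $\mu$, are defined for $\theta$ in an open set $U\subset\mathbb R^d$. Throughout, $\Theta\subset U$ is compact, $G_0=\sum_{i\le k_0}p_i^*\delta_{\theta_i^*}$ has exactly $k_0$ atoms, all interior to $\Theta$, and $N=k-k_0\ge1$. We put $f_i=f(\cdot|\theta_i^*)$. Constants in $\lesssim$ and $\asymp$ may depend on $f,\Theta,G_0,k$ and the prior. A *form* is a real homogeneous polynomial. Dot products are extended bilinearly to complex vectors.

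## 2. Wasserstein identifiability in overfitted mixtures

### 2.1. A rank criterion

**Definition 1** ([13, Definition 4]). The family is *strongly identifiable* if, for distinct $\theta_1,\theta_2,\ldots\in\Theta$, a finite relation
$$\sum_i\big[\alpha_if(\cdot|\theta_i)+\beta_i^TDf(\cdot|\theta_i)+\gamma_i^TD^2f(\cdot|\theta_i)\gamma_i\big]=0$$
forces all $\alpha_i\in\mathbb R$ and $\beta_i,\gamma_i\in\mathbb R^d$ to vanish.

This tests the Hessian only against rank-one matrices. A cluster of fitted atoms tests it against the covariance matrix of the cluster, whose rank can be as large as $N$. This is the step missed in the proof in [13] when $d\ge2$.

Let $E_\ell(\theta)$ be the span of the $\theta$-derivatives of $f(\cdot|\theta)$ of orders $0,\dots,\ell$.

**Definition 2.** The *cancellation rank* $\varrho(\theta)$ is the least rank of a nonzero positive semidefinite matrix $\Gamma$ with $\operatorname{tr}(\Gamma D^2f(\cdot|\theta))\in E_1(\theta)$. It is $\infty$ if there is no such matrix.

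**Assumptions R.**

(R1) The map $\theta\mapsto f(\cdot|\theta)$ is $C^3$ from $U$ to $L^1(\mu)$.

(R2) Each $E_1(\theta)$ has dimension $d+1$. The sum of the spaces $E_2(\theta)$ over finitely many distinct points is direct.

Under these assumptions, strong identifiability says exactly that $\varrho\ge2$ on $\Theta$.

**Theorem 1.** *Under Assumptions R, inequality (1) holds for some $c>0$ if and only if $N<\min_i\varrho(\theta_i^*)$.*

### 2.2. Student and Bingham mixtures

Fix $m\ge1$ and $\nu>0$. The $t$ density on $\mathbb R^m$ with parameter $\theta=(\xi,\Sigma)$ is proportional to
$$\big(1+\nu^{-1}(x-\xi)^T\Sigma^{-1}(x-\xi)\big)^{-\lambda},\qquad\lambda=(\nu+m)/2.$$
Replace $x$ by $y=(y_0,y')=\pm(1,x)/\sqrt{1+|x|^2}\in S^m$, with an independent random sign. This changes neither likelihood ratios nor $V$ and $h$. With respect to the finite measure $\mu(dy)=|y_0|^{\nu-1}dy$, the density becomes
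$$f(y|\theta)\propto g_\theta(y)^{-\lambda},\qquad g_\theta(y)=y_0^2+\nu^{-1}(y'-y_0\xi)^T\Sigma^{-1}(y'-y_0\xi).$$

The Bingham density [1] with respect to surface measure on $S^m$ is $f(y|\theta)\propto\exp(y^T\theta y)$, where $\theta$ is symmetric and traceless.

We call these two the *quadratic families*. In both, $d=m(m+3)/2$, and $f$ is positive and smooth on $S^m\times U$.

**Lemma 1.** *Consider a quadratic family and a point $\theta^*\in U$.*

*(a) There are a positive definite quadratic form $g$ on $\mathbb R^{m+1}$ and a convergent series $\varphi(t)=\sum_\ell\varphi_\ell t^\ell$, with $\varphi_0=1$ and all $\varphi_\ell\ne0$, such that for all small quadratic forms $Q$,*
$$f(\cdot|\theta(Q))=\kappa(Q)\,f(\cdot|\theta^*)\,\varphi(Q/g).\tag{2}$$
*Here $\theta(\cdot)$ and $\kappa$ are smooth, $\theta(0)=\theta^*$ and $\kappa(0)=1$. The differential of $\theta(\cdot)$ at $0$ is onto, with kernel $\mathbb Rg$.*

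*(b) $E_\ell(\theta^*)=\{f(\cdot|\theta^*)P/g^\ell: P\text{ a form of degree }2\ell\}$.*

*(c) For each $\ell$, the sum of the spaces $E_\ell(\theta)$ over finitely many distinct points is direct.*

We fix a linear complement $\mathcal T$ of $\mathbb Rg$ among the quadratic forms. The restriction of $\theta(\cdot)$ to $\mathcal T$ is then a chart at $\theta^*$.

A bilinear map $B:\mathbb R^a\times\mathbb R^b\to\mathbb R^t$ is *normed* if $|B(v,w)|=|v||w|$. Its *Hopf map* is
$$H(v,w)=\big(|v|^2-|w|^2,\ 2B(v,w)\big),\qquad\text{so that}\quad H\cdot H=(|v|^2+|w|^2)^2.\tag{3}$$

**Definition 3.** $q(m)$ is the least $t$ for which a normed bilinear map exists with $a,b\ge1$ and $a+b=m+1$.

Call a vector $F=(F_1,\dots,F_t)$ of quadratic forms *isotropic* for $g$ if $g$ divides $F\cdot F$ and some $F_j$ is not a multiple of $g$.

**Lemma 2.** *Let $g$ be a positive definite quadratic form on $\mathbb R^{m+1}$.*

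*(a) The least length $t$ of an isotropic vector is $q(m)+1$.*

*(b) Let $F$ be isotropic of this length, and let $e\in\mathbb R^t$ be a unit vector. Then there is $y\in\mathbb C^{m+1}$ with $g(y)=0$ and $F(y)=e+\mathrm ie'$, where $e'$ is a real unit vector orthogonal to $e$.*

The proof adapts a device from the work of Wood [17], Lam [10] and Yiu [18] on quadratic maps between spheres. The preimage of a point lies in a linear subspace, and a bilinear map can be read off along it.

By (3) and Lemma 2(a), $q(m)$ is also the least $t$ admitting a nonconstant homogeneous quadratic map $S^m\to S^t$. Yiu [19] computed this number. Let $\rho(2^{4u+v})=8u+2^v$, $0\le v\le3$, be the Hurwitz–Radon numbers. Then
$$q(2^s+j)=\begin{cases}2^s,&0\le j<\rho(2^s),\\ 2^s+q(j),&\rho(2^s)\le j<2^s.\end{cases}$$
We use this formula only for numerical values of $q$.

A finite subset of a sphere is a *$\tau$-design* if averaging over it integrates all polynomials of degree at most $\tau$ exactly [4].

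**Theorem 2.** *For a quadratic family, $\varrho(\theta)=q(m)+1$ at every $\theta$. In particular, the family is strongly identifiable. Moreover:*

*(a) Inequality (1) holds if and only if $N\le q(m)$.*

*(b) If $N=q(m)+1$, then $V(p_G,p_{G_0})\gtrsim W_3^3(G,G_0)$ on $\mathcal G_k(\Theta)$.*

*(c) Suppose $S^{q(m)}$ contains a $\tau$-design with at most $N+1$ points, where $\tau\ge1$. Then for small $\delta>0$ there are $G_\delta\in\mathcal G_k(\Theta)$, with weights bounded away from zero, such that for every $r\ge1$,*
$$W_r(G_\delta,G_0)\asymp\delta,\qquad\|p_{G_\delta}-p_{G_0}\|_\infty\lesssim\delta^{\tau+1}.$$

**Remark.** An antipodal pair is a 1-design, and the $q(m)+2$ vertices of a regular simplex form a 2-design. So the exponents in (a) and (b) are sharp. The Hellinger information of [13],
$$\Psi(r)=\inf\{h^2(p_G,p_{G_0}):G\in\mathcal G_k(\Theta),\ W_2(G,G_0)\ge r/2\},$$
therefore satisfies, as $r\to0$,
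$$\Psi(r)\asymp r^4\quad\text{if }N\le q(m),\qquad\Psi(r)\asymp r^6\quad\text{if }N=q(m)+1.$$
The sphere $S^t$ has $\tau$-designs with at most $C_t\tau^t$ points [2]. Hence one can take $\tau\ge c_mN^{1/q(m)}$ in (c). We do not determine the exact exponent for $N\ge q(m)+2$.

**Example.** For $m=3$, identify $\mathbb R^4$ with $\mathbb C^2$ and take $B(v,w)=vw$. Then $H$ is the Hopf fibration $S^3\to S^2$. A tetrahedron in $S^2$ yields four trivariate $t$ densities, at parameter distance of order $\delta$ from a given one, whose mixture matches it to $O(\delta^3)$. Three densities cannot do this.

## 3. Convergence of estimators and posterior distributions

Let $Y_1,\dots,Y_n$ be an i.i.d. sample from $p_{G_0}$. Procedures that first estimate $k_0$ can be faster at a fixed truth [7]. Our concern is the usual procedures that fit $k$ components.

Fix $0<c_0\le k^{-2}\min_ip_i^*$. Let $\hat G_n$ maximize the likelihood over the measures $\sum_{j\le k}p_j\delta_{\theta_j}$ with $\theta_j\in\Theta$ and all $p_j\ge c_0$. The atoms need not be distinct, so $G_0$ is one of these measures.

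**Theorem 3.** *Consider a quadratic family.*

*(a) $W_2(\hat G_n,G_0)$ is $O_P(n^{-1/4})$ if $N\le q(m)$, and $O_P(n^{-1/6})$ if $N=q(m)+1$.*

*(b) If $S^{q(m)}$ contains a $\tau$-design with at most $N+1$ points, where $\tau\ge1$, then*
$$\liminf_{n\to\infty}P_{G_0}\big(W_1(\hat G_n,G_0)\ge c_0\,n^{-1/(2\tau+2)}\big)>0.$$

*In particular, both rates in (a) are exact, and $\hat G_n$ attains $n^{-1/4}$, even up to logarithmic factors, if and only if $N\le q(m)$.*

A posterior can ignore slow configurations if they have little prior mass. The next theorem shows that it cannot do so when $k$ is large.

**Theorem 4.** *Consider a quadratic family. Under the prior $\Pi$, let the $k$ weights be Dirichlet$(\alpha,\dots,\alpha)$. Independently, let the atoms be i.i.d. with a Lebesgue density on $\Theta$ bounded above and away from zero. There are $C$ and $k_1$, depending only on $m,k_0,\alpha$, such that for each fixed $k\ge k_1$,*
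$$\Pi\big(W_1(G,G_0)\le n^{-Ck^{-1/(m+1)}}\mid Y_1,\dots,Y_n\big)\to0\quad\text{in }P_{G_0}\text{-probability}.$$

The posterior lower bounds use the following fact. Write $\varepsilon=n^{-1/2}$ and $\Lambda_n(G)=\prod_{t\le n}(p_G/p_{G_0})(Y_t)$. If the kernels are bounded away from zero and $\|p_G-p_{G_0}\|_\infty\lesssim\varepsilon$ on sets $B_n$, then
$$\Pi(B_n)\Big/\int\Lambda_n\,d\Pi=O_P(1).\tag{4}$$
This is a case of [6, Lemma 8.1]. Indeed, $\mathbb E|\log\Lambda_n(G)|$ is bounded uniformly on $B_n$, and Jensen's inequality for $\Pi(\cdot|B_n)$ gives (4).

## 4. An example with no rate

For general smooth kernels, the loss need not be polynomial. Let $\Theta=\{\theta\in\mathbb C:|\theta|\le1/4\}$, $G_0=\delta_0$ and $k=4$. Under $\Pi$, let the atoms be i.i.d. uniform on $\Theta$. Let the weights be independent of the atoms, with any law under which they are bounded away from zero.

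**Theorem 5.** *For every positive sequence $b_n\to0$ there is a strongly identifiable family of densities on the circle, jointly $C^\infty$ in $(x,\theta)$ and with values in $[1/2,3/2]$, such that*
$$\Pi\big(W_2(G,G_0)\le b_n\mid Y_1,\dots,Y_n\big)\to0\quad\text{in }P_{G_0}\text{-probability}.$$

*Proof.* Put $\delta_n=\max(b_n^{1/2},n^{-1/4})$. Choose a smooth function $\chi$ on $U=\{|\theta|<1/3\}$, with $0<\chi\le1$ off the origin, such that
$$\chi(\theta)\le n^{-1/2}\quad\text{whenever }|\theta|\le\delta_n^{1/2}.$$
To construct it, sum bump functions on overlapping dyadic annuli with small enough positive coefficients. This works because each annulus meets only finitely many of the discs. With respect to $dx/2\pi$, define
$$f(x|\theta)=1+\operatorname{Re}\Big[\theta e^{-\mathrm ix}+\theta^2e^{-2\mathrm ix}+\chi(\theta)\sum_{\ell\ge3}\theta^\ell e^{-\mathrm i\ell x}\Big].$$

*Step 1: strong identifiability.* Take a relation as in Definition 1, and regard $\beta_i,\gamma_i$ as complex numbers. For $\ell\ge3$, its $\ell$th Fourier coefficient gives $\sum_{\theta_i\ne0}P_i(\ell)\theta_i^\ell=0$, where the $P_i$ are polynomials of degree at most two. Such sequences with distinct nonzero bases are linearly independent, so every $P_i$ vanishes.

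The coefficient of $\ell^2$ in $P_i$ is $\chi(\theta_i)\gamma_i^2/\theta_i^2$, so $\gamma_i=0$. The coefficient of $\ell$ is then $\chi(\theta_i)\beta_i/\theta_i$, so $\beta_i=0$, and finally $\alpha_i=0$. For a remaining term at $\theta_i=0$, the Fourier coefficients of orders $0,1,2$ give $\alpha_i=\beta_i=\gamma_i^2=0$.

*Step 2: prior masses.* Let $M_\ell=\sum_jp_j\theta_j^\ell$ and $M=(M_1,M_2)$. Given the weights, apply to $(\sqrt{p_j}\theta_j)_{j\le4}$ a real orthogonal matrix with first row $(\sqrt{p_j})_j$. This yields coordinates $(M_1,u)\in\mathbb C\times\mathbb C^3$ in which
$$M_2=M_1^2+u\cdot u,\qquad W_2^2(G,G_0)=|M_1|^2+|u|^2.$$
Their density is bounded above, and is bounded below near the origin, uniformly in the weights.

For $c\in\mathbb C$, the set $\{u_1:|u_1|\ge s,\ |u_1^2-c|\le t\}$ has area at most $\pi t^2/(2s^2)$. By symmetry we may assume that $u_1$ is the largest coordinate of $u$, and take $s=\max(|u_2|,|u_3|)$. Integrating over $u_2,u_3$ and $M_1$ gives
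$$\Pi(|M|\le t,\ W_2\le b)\lesssim t^4b^2\qquad(t,b>0).\tag{5}$$

Next let $B_n=\{|M_1|\le\varepsilon,\ |u|\le\delta_n,\ |u\cdot u|\le\varepsilon\}$. The map $u\mapsto u\cdot u$ is a submersion at its zero $(1/2,\mathrm i/2,0)$, and $\varepsilon\le\delta_n^2$. By scaling,
$$\Pi(B_n)\gtrsim\varepsilon^2\delta_n^6(\varepsilon/\delta_n^2)^2=\varepsilon^4\delta_n^2.$$
On $B_n$ all atoms are $O(\delta_n)$, so $\chi\le\varepsilon$ at each of them for large $n$. Hence $\|p_G-1\|_\infty\lesssim\varepsilon$ there, and (4) applies.

*Step 3: the posterior.* The statistics $\hat M_\ell=2n^{-1}\sum_te^{\mathrm i\ell Y_t}$, $\ell=1,2$, are unbiased for $M_\ell$. The event $A_n=\{|\hat M|\le R\varepsilon\}$ has $P_{G_0}$-probability at least $1-8/R^2$. Hoeffding's inequality gives $P_G(A_n)\le C_Re^{-cn|M|^2}$. By Fubini's theorem and (5),
$$\mathbb E_{G_0}\Big[1_{A_n}\int_{W_2\le b_n}\Lambda_n\,d\Pi\Big]=\int_{W_2\le b_n}P_G(A_n)\,d\Pi\le C_R'\,\varepsilon^4b_n^2.$$
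Since $R$ is arbitrary, (4) shows that the posterior probability is $O_P(b_n^2/\delta_n^2)=O_P(b_n)$. ∎

## 5. Proofs

### 5.1. Proofs of the identifiability results

**Proof of Theorem 1.** Suppose first that $\varrho(\theta_i^*)\le N$ for some $i$. Then
$$\operatorname{tr}(\Gamma D^2f_i)=\alpha f_i+\beta^TDf_i$$
for a nonzero positive semidefinite $\Gamma$ of rank at most $N$. Integration gives $\alpha=0$. A linear image of a regular simplex in $\mathbb R^N$ provides $N+1$ equally weighted points $z_j$ with mean zero and covariance $\Gamma$. Split the mass $p_i^*$ equally among the points $\theta_i^*+\delta z_j-\delta^2\beta/2$. Taylor's formula gives $V=O(\delta^3)$, whereas $W_2\asymp\delta$. So (1) fails.

Conversely, let $N<\min_i\varrho(\theta_i^*)$, and suppose $V/W_2^2\to0$ along a sequence of measures $G\ne G_0$. We suppress the sequence index and pass to subsequences freely. We may assume that all weights and atoms converge. Since $V\to0$, (R2) shows that the limit measure is $G_0$.

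Let $J_i$ index the atoms tending to $\theta_i^*$, and let $J_0$ index the rest. Then $\pi_i=\sum_{J_i}p_j\to p_i^*$. Each $J_i$ with $i\ge1$ is therefore nonempty, and so has at most $N+1$ elements. Put $z_j=\theta_j-\theta_i^*$ for $j\in J_i$. Transporting as much mass as possible within each cluster gives
$$W_r^r(G,G_0)\lesssim\sum_i\Big(|\pi_i-p_i^*|+\sum_{J_i}p_j|z_j|^r\Big)+\sum_{J_0}p_j.\tag{6}$$

Set $b_i=\sum_{J_i}p_jz_j$, $\Gamma_i=\sum_{J_i}p_jz_jz_j^T$ and
$$\Delta=\sum_i\big(|\pi_i-p_i^*|+|b_i|+\operatorname{tr}\Gamma_i\big)+\sum_{J_0}p_j.$$
By (6), $V=o(\Delta)$. Expand $p_G-p_{G_0}$ to second order, divide by $\Delta$ and take a limit. This gives
$$\sum_i\Big[\alpha_if_i+\beta_i^TDf_i+\tfrac12\operatorname{tr}(\bar\Gamma_iD^2f_i)\Big]+\sum_{J_0}w_jf(\cdot|\bar\theta_j)=0.$$
The coefficients are not all zero, $w_j\ge0$, and no $\bar\theta_j$ is a true atom. By (R2), each $w_j$ and each bracket vanishes.

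With $\bar z_i=b_i/\pi_i$, we have
$$\Gamma_i=\sum_{J_i}p_j(z_j-\bar z_i)(z_j-\bar z_i)^T+b_ib_i^T/\pi_i.$$
The first term has rank at most $|J_i|-1\le N$, and the second is $o(\Delta)$. Thus $\bar\Gamma_i=\lim\Gamma_i/\Delta$ is positive semidefinite of rank less than $\varrho(\theta_i^*)$, and must be zero. Then (R2) gives $\alpha_i=0$ and $\beta_i=0$, a contradiction. ∎

**Proof of Theorem 2.** Write $q=q(m)$.

*The rank, and part (a).* Lemma 1 gives Assumptions R. Let $\Gamma=\sum_{j\le t}\gamma_j\gamma_j^T$, and let $Q_j\in\mathcal T$ correspond to $\gamma_j$ under the differential of the chart. Differentiating (2) twice gives
$$\operatorname{tr}\big(\Gamma D^2f(\cdot|\theta^*)\big)\equiv2\varphi_2\,f(\cdot|\theta^*)\sum_jQ_j^2/g^2\pmod{E_1(\theta^*)}.$$
By Lemma 1(b), this lies in $E_1(\theta^*)$ exactly when $g$ divides $\sum_jQ_j^2$. That condition is unchanged when multiples of $g$ are added to the $Q_j$. So $\varrho(\theta^*)$ is the least length of an isotropic vector, which is $q+1$ by Lemma 2(a). Theorem 1 now gives (a).

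*Part (b), Step 1: reduction to one cluster.* Suppose $V/W_3^3\to0$ along a sequence. Define $J_i,\pi_i,z_j$ as in the preceding proof, and now put
$$\Delta=\sum_i\sum_{J_i}p_j|z_j|^3+\sum_{J_0}p_j.$$
Let $T_i\in E_3(\theta_i^*)$ be the third-order Taylor approximation of $\sum_{J_i}p_jf(\cdot|\theta_j)-p_i^*f_i$. Then, in $L^1$,
$$p_G-p_{G_0}=\sum_iT_i+\sum_{J_0}p_jf(\cdot|\bar\theta_j)+o(\Delta).$$
Lemma 1(c) and the nonnegativity of the weights give
$$\sum_i\|T_i\|_1+\sum_{J_0}p_j\lesssim V+o(\Delta).\tag{7}$$
Since $\int T_i\,d\mu=\pi_i-p_i^*$, (6) and (7) yield $W_3^3\lesssim V+\Delta$. Hence $\Delta>0$ and $V=o(\Delta)$, so the left side of (7) is $o(\Delta)$. Some cluster $i$ therefore has $\sum_{J_i}p_j|z_j|^3\asymp\Delta$, and for this cluster
$$\Big\|\sum_{J_i}p_jf(\cdot|\theta_j)-p_i^*f_i\Big\|_1=o\Big(\sum_{J_i}p_j|z_j|^3\Big).\tag{8}$$

*Step 2: three moment relations.* Label the atoms of positive weight in this cluster by $1,\dots,L$, where $L\le q+2$. Write $\theta_j=\theta(Q_j)$ with $Q_j\in\mathcal T$, so that $\|Q_j\|\asymp|z_j|$. Let $w_j$ be proportional to $p_j\kappa(Q_j)$, with sum one. We may assume that $w_1$ is the smallest. Put
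$$M_\ell=\sum_jw_jQ_j^\ell,\qquad s_\ell=\sum_jw_j\|Q_j\|^\ell.$$
By (2), (8) and the equivalence of norms on sextic forms, there are scalars $c$, varying along the sequence, with
$$cg^3+\varphi_1M_1g^2+\varphi_2M_2g+\varphi_3M_3=o(s_3).$$
It follows that
$$M_3(y)=o(s_3)\quad\text{for each fixed }y\in\mathbb C^{m+1}\text{ with }g(y)=0.\tag{9}$$
Multiplication by $g$ is injective and $M_3=O(s_3)$. Therefore
$$cg^2+\varphi_1M_1g+\varphi_2M_2=O(s_3)=o(s_2).\tag{10}$$
In the same way, $cg+\varphi_1M_1=O(s_2)$. Since $M_1\in\mathcal T$, this gives
$$M_1=O(s_2).\tag{11}$$

*Step 3: the cubic term survives.* Pass to the limits
$$F_j=\lim\sqrt{w_j/s_2}\,Q_j,\qquad\omega_j=\lim\sqrt{w_j},\qquad c_j=\lim\sqrt{w_1/w_j}.$$
The $F_j$ lie in $\mathcal T$ and satisfy $\sum_j\|F_j\|^2=1$. By (10), $g$ divides $F\cdot F$. By (11), $\omega\cdot F=0$. So $F$ is an isotropic vector with values in $\omega^\perp$, a space of dimension $L-1\le q+1$. By Lemma 2(a), the dimension equals $q+1$.

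Put $\eta=(1-\omega_1^2)^{1/2}$, which is positive because $w_1\le1/L$. Consider the unit vector
$$e=\eta^{-1}\big((1,0,\dots,0)-\omega_1\omega\big)\in\omega^\perp.$$
Lemma 2(b) gives $y$ with $g(y)=0$ and $F(y)=e+\mathrm ie'$, where $e'$ is a unit vector orthogonal to both $e$ and $\omega$. In particular, $e_1'=0$.

We have $c_1=1$ and $e_1=\eta$. Since $c_j\omega_j=\omega_1$, we also have $c_je_j=-\omega_1^2/\eta$ for $j\ge2$. Hence
$$\operatorname{Re}\frac{\sqrt{w_1}\,M_3(y)}{s_2^{3/2}}\longrightarrow\sum_jc_je_j(e_j^2-3e_j'^2)=\eta^3+\frac{\omega_1^2(3-\omega_1^2)}{\eta}>0.$$
On the other hand, $s_3\le s_2\max_j\|Q_j\|\le s_2^{3/2}/\sqrt{w_1}$. So $|M_3(y)|\gtrsim s_3$, which contradicts (9).

*Part (c).* Use Lemma 1 at $\theta_1^*$. Choose linear coordinates in which $g=|v|^2+|w|^2$, and a Hopf map $H$ with values in $\mathbb R^{q+1}$.

Let $z_1,\dots,z_L\in S^q$ be the design. Increasing $\tau$ if necessary, assume that it is not an $r$-design for $r=\tau+1$. Some harmonic form of degree $r$ then has a nonzero sum over the design. These harmonics are spanned over $\mathbb C$ by the powers $(\zeta\cdot z)^r$ with $\zeta\cdot\zeta=0$. So $\sum_j(\zeta\cdot z_j)^r\ne0$ for some such null vector $\zeta$.

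For unit vectors $v,w$, the point $y_*=(v,\mathrm iw)$ satisfies $g(y_*)=0$, and $H(y_*)$ is a nonzero null vector. Any two nonzero null vectors are related by a real orthogonal map and a positive scaling. After an orthogonal transformation of the design, we may thus assume that
$$P=\frac1L\sum_j(z_j\cdot H)^r\quad\text{satisfies}\quad P(y_*)\ne0.\tag{12}$$

At real points, $H/g$ is a unit vector. By the design property, $L^{-1}\sum_j(z_j\cdot H/g)^\ell$ is constant for each $\ell<r$. Consequently
$$\Phi_\delta:=\frac1L\sum_j\varphi(\delta z_j\cdot H/g)=a(\delta)+\delta^r\varphi_rP/g^r+O(\delta^{r+1}),$$
where $a(\delta)=1+O(\delta)$ does not depend on $y$.

By (2), $f_1\Phi_\delta/\int f_1\Phi_\delta\,d\mu$ is a mixture with atoms $\theta(\delta z_j\cdot H)$ and weights tending to $1/L$. Substitute it for $f_1$ in $p_{G_0}$, and call the resulting mixing measure $G_\delta$. All new atoms are within $O(\delta)$ of $\theta_1^*$. By (12), some $z_j\cdot H$ is not a multiple of $g$, so its atom is at distance of order $\delta$. Thus every Wasserstein distance between $G_\delta$ and $G_0$ is of order $\delta$.

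Finally, for a constant $c$ and in every $C^s(S^m)$ norm,
$$p_{G_\delta}-p_{G_0}=\delta^r\psi+O(\delta^{r+1}),\qquad\psi=p_1^*\varphi_rf_1\,(P/g^r-c).\tag{13}$$
This proves (c). For later use, (12) and Lemma 1(b),(c) also show that
$$\psi\notin\mathcal E_{r-1}:=\sum_iE_{r-1}(\theta_i^*).\tag{14}$$
∎

### 5.2. Proofs of the convergence theorems

**Proof of Theorem 3.** Let $\|\cdot\|_*$ be the $C^m(S^m)$ norm. We begin with two estimates.

First, suppose the sample is drawn from $p_{G'}$, with $G'\in\mathcal G_k(\Theta)$. Point masses are bounded in the dual of the Sobolev space $H^m(S^m)$, because $m>m/2$. The norm of the empirical process in this Hilbert space therefore has bounded second moment. All mixture densities are uniformly smooth and bounded below, so $\|\log(p_G/p_{G'})\|_*\lesssim\|p_G-p_{G'}\|_*$. With Pinsker's inequality, we obtain simultaneously for all $G$
$$\sum_{t\le n}\log\frac{p_G}{p_{G'}}(Y_t)\le-2nV^2(p_G,p_{G'})+Z_n\sqrt n\,\|p_G-p_{G'}\|_*,\tag{15}$$
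where $\mathbb EZ_n^2$ is bounded uniformly in $n$ and $G'$.

Second, let $S_r(G)=\int\operatorname{dist}(\theta,\operatorname{supp}G_0)^r\,dG$, so that $S_r(G)\le W_r^r(G,G_0)$. Expanding each kernel about the nearest true atom gives $T_G\in\mathcal E_{r-1}$ with
$$\|p_G-p_{G_0}-T_G\|_*\lesssim S_r(G).\tag{16}$$

(a) Take $r=2$ if $N\le q(m)$, and $r=3$ if $N=q(m)+1$. Theorem 2 gives $S_r\le W_r^r\lesssim V$. All norms on $\mathcal E_{r-1}$ are equivalent, so (16) implies $\|p_G-p_{G_0}\|_*\lesssim V$. Apply (15) with $G'=G_0$ and $G=\hat G_n$. The left side is nonnegative, so $V=O_P(n^{-1/2})$. Hence $W_2\le W_r=O_P(n^{-1/(2r)})$.

(b) Let $r\ge\tau+1$ and $G_\delta$ be as in (13). Put $G'=G_\delta$ with $\delta^r=R\varepsilon$, where $R$ is a large constant. Split one of its $L$ new atoms into $N+2-L$ equal copies. Since $2\le L\le k$ and $N<k$, all $k$ weights are at least $c_0$ for large $n$. So $G'$ competes in the maximization.

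Suppose $S_r(G)\le\varepsilon$. For $n\ge n(R)$, (13) and (16) give
$$\|p_G-p_{G'}-(T_G-R\varepsilon\psi)\|_*\le C\varepsilon.$$
By (14), $\|T_G-R\varepsilon\psi\|_1\ge cR\varepsilon$. Norms on $\mathcal E_{r-1}+\mathbb R\psi$ are equivalent. For large $R$ it follows that
$$V(p_G,p_{G'})\ge c'R\varepsilon,\qquad\|p_G-p_{G'}\|_*\le C'V(p_G,p_{G'}),$$
with constants independent of $R$. By (15), every such $G$ has smaller likelihood than $G'$ when $Z_n<2c'R/C'$.

Fix $R$ so large that this event has $P_{G'}$-probability at least $1/2$. Then $A_n=\{S_r(\hat G_n)>\varepsilon\}$ satisfies $P_{G'}(A_n)\ge1/2$. The Cauchy–Schwarz inequality and (13) give
$$\tfrac14\le P_{G_0}(A_n)\Big(\int p_{G'}^2/p_{G_0}\,d\mu\Big)^n\le P_{G_0}(A_n)\,e^{CR^2}.$$
On $A_n$, some atom of $\hat G_n$ is farther than $\varepsilon^{1/r}$ from the support of $G_0$. Its weight is at least $c_0$, so $W_1\ge c_0n^{-1/(2r)}\ge c_0n^{-1/(2\tau+2)}$. ∎

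**Proof of Theorem 4.** We show that a few atoms can offset an arbitrary local configuration of all the others. Put $r=\lceil k^{1/(m+1)}\rceil$ and $\delta=\varepsilon^{1/r}$. Use Lemma 1 at $\theta_1^*$, in coordinates where $g=|y|^2$. The functions $\varphi(Q/g)$ are homogeneous of degree zero, so we may study them on the sphere $g=1$. Let $\mathcal H_{2\ell}$ be its spherical harmonics of degree $2\ell$, and let $dv$ be its uniform probability measure.

*Step 1: a cubature formula.* Let $\varphi^{[r]}$ be the Taylor polynomial of $\varphi$ of degree $r-1$. For $\ell<r$ and $u\in\mathcal H_{2\ell}$, the Funk–Hecke formula gives
$$\int\varphi^{[r]}\big(\delta(v\cdot y)^2\big)u(v)\,dv=\sigma_\ell u(y),\qquad\sigma_\ell=a_\ell\delta^\ell(1+O(\delta)),\tag{17}$$
with $a_0=1$ and $a_\ell\ne0$. The expansion holds because $t^{2j}$ is orthogonal to the Gegenbauer polynomial of degree $2\ell$ for $j<\ell$, but not for $j=\ell$.

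By Carathéodory's theorem, there are nodes $v_1,\dots,v_K$ and weights $\omega_j>0$ that integrate all polynomials of degree at most $4r$ exactly, with $K\le C_mr^m$. Choose $k_1$ so that $K\le N$ for $k\ge k_1$.

*Step 2: prior mass near the true density.* Choose $N+1-K$ *free* atoms $\theta(Q_j)$, with arbitrary $Q_j\in\mathcal T$ of norm at most $\delta$ and arbitrary weights in $[c,2c]$. By (2), their contribution to the density is
$$f_1\Big[\sum_{\ell<r}u_\ell+O(\varepsilon)\Big],\qquad u_\ell\in\mathcal H_{2\ell},\quad\|u_\ell\|_\infty\lesssim c\,\delta^\ell.$$
Here we used that $Q^j$ has no harmonic component of degree above $2j$. Put
$$u=p_1^*/\sigma_0-\sum_{\ell<r}u_\ell/\sigma_\ell.$$
For a small fixed $c$ and large $n$, we have $p_1^*/2\le u\le2p_1^*$. Then
$$f_1\sum_{j\le K}\omega_ju(v_j)\,\varphi\big(\delta(v_j\cdot y)^2\big)$$
is a combination of $K$ kernels with weights bounded away from zero. By the cubature formula and (17), its sum with the free contribution is $p_1^*f_1+O(\varepsilon)$, uniformly.

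Add the other $k_0-1$ true components. Integration shows that the total weight is $1+O(\varepsilon)$. Adjust one nonfree weight to make it one. The resulting $G$ satisfies $\|p_G-p_{G_0}\|_\infty\lesssim\varepsilon$, and this persists when the nonfree atoms and weights move by at most $\varepsilon$.

All weights are bounded below, so the prior density is bounded below on these configurations. Fubini's theorem gives sets $B_n$ as in (4) with
$$\Pi(B_n)\gtrsim\delta^{dk}\varepsilon^{(d+1)(K+k_0)}\ge\varepsilon^{C_1k^{m/(m+1)}},\tag{18}$$
where $C_1$ depends only on $m$ and $k_0$.

*Step 3: prior mass near the true mixing measure.* Let $d_j=\operatorname{dist}(\theta_j,\operatorname{supp}G_0)$ and $b=\min(\alpha,1)/2$. Since $p_jd_j\le W_1(G,G_0)$ for every $j$,
$$\Pi(W_1\le t)\le t^{kb}\,\mathbb E_\Pi\prod_{j\le k}(p_jd_j)^{-b}\lesssim t^{kb}.$$
The expectation is finite because $b<\alpha$ and $b<d$.

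Take $t=n^{-(C_1/b)k^{-1/(m+1)}}$. Since $\mathbb E_{G_0}\Lambda_n(G)=1$, we get $\int_{W_1\le t}\Lambda_n\,d\Pi=O_P(\varepsilon^{2C_1k^{m/(m+1)}})$. Together with (4) and (18), this proves the theorem with $C=C_1/b$. ∎

### 5.3. Proofs of the auxiliary lemmas

**Proof of Lemma 1.** (a) For the $t$ family, completing the square shows that $\theta\mapsto g_\theta$ is a diffeomorphism onto the positive definite forms modulo positive scalars. Take $g=g_{\theta^*}$ and $\varphi(t)=(1+t)^{-\lambda}$, and let $\theta(Q)$ correspond to $g+Q$. For the Bingham family, take $g=|y|^2$ and $\varphi(t)=e^t$, and let $\theta(Q)-\theta^*$ be the traceless part of the matrix of $Q$.

(b) The span of the derivatives of order at most $\ell$ is unchanged by composition with a submersion, and by multiplication by a nonvanishing smooth function of the parameter. The derivative of $\varphi(Q/g)$ at zero in directions $Q_1,\dots,Q_j$ is $j!\,\varphi_jQ_1\cdots Q_j/g^j$. Products of $\ell$ quadratic forms span all forms of degree $2\ell$, which gives the claim.

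(c) For the $t$ family, a relation reads $\sum_ig_i^{-\lambda}R_i=0$ with $R_i=P_i/g_i^\ell$. By homogeneity it holds on $\mathbb R^{m+1}\setminus\{0\}$. Restrict it to a generic line $y=u+xv$. The $g_i$ become pairwise nonproportional positive quadratics in $x$, so their pairs of complex roots are disjoint. Each $R_i$ is rational, bounded at infinity, and has poles only at the roots of $g_i$.

Continue the relation analytically toward either root of $g_i$. The other terms stay bounded, so $R_i\to0$ there. Thus $R_i$ has no poles and is identically zero. Generic lines are dense, so $P_i=0$.

For the Bingham family, restrict a relation to a generic great circle $y=u\cos t+v\sin t$, and put $\zeta=e^{2\mathrm it}$. It becomes
$$\sum_iR_i(\zeta)\exp(a_i\zeta+\bar a_i/\zeta)=0,$$
with Laurent polynomials $R_i$ and distinct $a_i\in\mathbb C$. This identity extends to all $\zeta\ne0$. Let $\zeta\to\infty$ along a ray on which the numbers $\operatorname{Re}(a_i\zeta)$ are distinct. If some $R_i$ were nonzero, one term would dominate all the others. Hence all $R_i$ vanish. ∎

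**Proof of Lemma 2.** All positive definite forms are linearly equivalent, so assume $g=|y|^2$. Write $F(v,w)$ for the symmetric bilinear map associated with $F$.

(a) By (3), a Hopf map is isotropic, so the length $q(m)+1$ occurs.

Conversely, let $F$ be isotropic of length $t$, and let $u\in\mathbb R^t$ be any unit vector. Choose $v_0\in S^m$ maximizing $u\cdot F$, and put $\tilde F=F-F(v_0)g$. Then $\tilde F\cdot\tilde F=gA$ for a quadratic form $A$. This form is positive semidefinite, is not zero, and vanishes at $v_0$. Its kernel $K$ is therefore a nonzero proper subspace, and $\tilde F=0$ on $K$.

For $v\in K$ and $w\in K^\perp$,
$$|2F(v,w)+\tilde F(w)|^2=(|v|^2+|w|^2)A(w).$$
Comparing the terms of degree two in $v$ gives $|2F(v,w)|^2=|v|^2A(w)$. So $B(v,w)=2F(v,w)$ is normed on $K\times K^\perp$, when $K^\perp$ carries the Euclidean norm $A^{1/2}$.

By the choice of $v_0$, the form $u\cdot\tilde F$ is negative semidefinite. It vanishes on $K$, so $K$ lies in its kernel, and $u\cdot B=0$. Thus $B$ takes values in $u^\perp$, and $t-1\ge q(m)$.

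(b) We first show that every normed $B:\mathbb R^a\times\mathbb R^b\to\mathbb R^{q(m)}$ with $a,b\ge1$ and $a+b=m+1$ is onto. Its image is closed under scalar multiplication. If it omits a unit vector $z$, then
$$g'=|v|^2+|w|^2-2z\cdot B(v,w)$$
is positive definite. Indeed, a nonzero root of $g'$ would have $|v|=|w|$, with $B(v,w)$ a positive multiple of $z$.

Let $F'$ be the projection of the Hopf map of $B$ onto $(0,z)^\perp$. Then
$$F'\cdot F'=g'\,\big(|v|^2+|w|^2+2z\cdot B\big).$$
The component $|v|^2-|w|^2$ of $F'$ changes sign, so it is not a multiple of $g'$. Hence $F'$ is isotropic for $g'$ and has length $q(m)$. This contradicts (a).

Now let $t=q(m)+1$, which is at least two. Choose a unit vector $u\perp e$. The map $B:K\times K^\perp\to u^\perp$ constructed in (a) is onto, so $2F(v,w)=e$ for some orthogonal $v,w$. Rescale them reciprocally so that $|v|=|w|$. Then
$$g(v+\mathrm iw)=0,\qquad F(v+\mathrm iw)=F(v)-F(w)+\mathrm ie.$$
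The point $y=\exp(-\mathrm i\pi/4)(v+\mathrm iw)$ therefore has $g(y)=0$ and $F(y)=e+\mathrm ie'$ with $e'$ real. Finally, $F(y)\cdot F(y)=0$ gives $|e'|=1$ and $e\cdot e'=0$. ∎
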